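# Condition-number-free accuracy limits for distributed weighted least-squares estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a network in which each node has unknown parameters and a noisy linear measurement of its own and its neighbors' parameters. We ask how close the nodes can get to centralized weighted least squares (WLS) in $t$ communication steps, when nothing is assumed about the condition number or the magnitude of the parameters. Accuracy is the weighted mean-square error of the fitted measurements, summed over the nodes and divided by its centralized value.

We prove a min–max theorem. If each node may use the data of one set from a prescribed family, the worst-case error ratio equals the value of a linear program that depends only on the graph and the family. For messages of unrestricted size, this determines the worst-case number of steps needed for any given ratio, within a factor of two on every network and exactly on trees. The ratio is at most $(n+1)^{8/(t+1)}$ on every network with $n$ nodes, and is $1+O(1/t)$ on planar and other minor-free networks of any size. Both orders are best possible.

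For bounded degrees and bounded positive local dimensions, convergence that is uniform in the model and the network size is possible exactly on hyperfinite families. Corresponding bounds hold for the parameter estimates under local observability. Finally, for known minor-free networks with bounded degrees and dimensions, we attain the $1/t$ rate up to logarithmic factors with one scalar per link and step, after an initialization whose length is independent of network size and conditioning.

**Keywords:** Distributed estimation; Weighted least squares; Large-scale systems; Fundamental limits; Graph decomposition

## 1. Introduction

State estimation in power networks, sensor localization and traffic monitoring all lead to large least-squares problems in which each measurement involves only a few neighboring sub-systems. In a distributed solution, every sub-system estimates its own part of the system by exchanging messages with its neighbors. The main cost is the number of communication steps.

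Marelli and Fu (2015) gave two methods for this problem. The first works on any network, and its time constant is proportional to the condition number $\kappa$ of the preconditioned normal equations. The second is unaffected by $\kappa$, but it needs an acyclic network and runs for as many steps as the diameter. Both quantities can be large. In their 118-bus example, $\kappa$ is about $4.8\times10^5$ before preconditioning.

Other guarantees fall into three groups. The first consists of exponential bounds whose rate depends on the numerical data. These include Chebyshev acceleration, the decay of inverses of sparse matrices (Demko, Moss, & Smith, 1984), overlapping decompositions (Shin, Zavala, & Anitescu, 2020), and message passing on loopy networks (Sui, Marelli, Fu, & Lu, 2018). The second consists of methods whose running time grows with the network, such as finite-time extrapolation (Yang, George, Qin, Yi, & Wu, 2020) and distributed Laplacian solvers (Anagnostides et al., 2021; Forster et al., 2021). The third obtains statistical guarantees from the geometry of the graph, but for special models, such as relative measurements (Barooah & Hespanha, 2009) and averaging (Berthier, Bach, & Gaillard, 2020).

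In this paper we determine what can be guaranteed in $t$ steps for *all* linear models on a given graph, however ill-conditioned. Each node estimates the noise-free value of its own measurement. We compare the total weighted mean-square error with that of centralized WLS, and write $\rho(t)$ for the worst-case ratio of the best $t$-step algorithm with unrestricted messages. We prove that

$$\omega(2t)\le\rho(t)\le\omega(t),$$

where $\omega(t)$ is the least overlap with which the graph can be fractionally covered by sets of diameter at most $t$. The upper bound is achieved by local WLS, which needs no tuning. The lower bound holds for every algorithm, including nonlinear and biased ones that know the whole model.

It follows that $O(\varepsilon^{-1}\log n)$ steps give the ratio $1+\varepsilon$ on every network, and that $O(\varepsilon^{-1})$ steps do so on planar networks. We also treat the parameter estimates of locally observable models, and characterize the bounded-degree families on which convergence is uniform. For known minor-free networks with bounded degrees and dimensions, we give a method with fixed-size messages. All guarantees concern sums over the nodes. Section 5 shows that they cannot hold node by node.

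Several ingredients are classical. Comparing a local and a global projection by counting dimensions across a small cut is the argument used for amenable graphs by Dodziuk and Mathai (1998) and Benjamini, Lyons, Peres, and Schramm (2001). Averaging over fractional covers is familiar from entropy inequalities (Madiman & Tetali, 2010). The quantity $\omega$ is a fractional relative of sparse partitions (Awerbuch & Peleg, 1990; Linial & Saks, 1993) and a quantitative form of property A (Yu, 2000). What is new, to our knowledge, is that the dimension count is exact in the worst case: the dual variables of the covering problem are the dimensions of an extremal estimation model.

Section 2 states the problem. Section 3 derives the accuracy limits, and Section 4 gives the method with fixed-size messages. Section 5 contains examples and Section 6 concludes. Proofs are collected in the appendices.

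**Notation 1.** The network is a connected undirected graph $G$ with nodes $1,\dots,n$. Distances and diameters of node sets are measured in $G$. The ball of radius $t$ around Node $i$ is $B_i(t)$, and $b(t)=\max_i|B_i(t)|$. We put $\mathcal N_i=B_i(1)$ and $\mathcal N(S)=\bigcup_{i\in S}\mathcal N_i$. For numbers $a_i$ attached to the nodes, $a(S)=\sum_{i\in S}a_i$. For subspaces $U\subseteq V$, $V\ominus U$ is the orthogonal complement of $U$ in $V$.

## 2. Problem description

Node $i$ has a parameter vector $x_i\in\mathbb R^{d_i}$ and measures

$$y_i=\sum_{j\in\mathcal N_i}A_{i,j}x_j+v_i\in\mathbb R^{p_i}.\tag{1}$$

In stacked form, $y=Ax+v$, with $M=\sum_ip_i$ measurements and $N=\sum_id_i\ge1$ parameters. Individual dimensions may be zero. Complex models are included by separating real and imaginary parts.

**Assumption 2.** The matrix $A$ has full column rank. The noises $v_i$ are independent, centered and Gaussian, with non-singular covariances $R_i$.

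A *model on $G$* is any choice of dimensions and matrices satisfying (1) and Assumption 2. Node $i$ can multiply its measurement by $R_i^{-1/2}$, so we take $R_i=I$. Euclidean norms of measurement vectors are then the WLS-weighted norms of the original problem.

Let $z=Ax$ be the noise-free measurement, and let $P$ be the orthogonal projection onto the range of $A$. The centralized estimates are $\hat x=(A^TA)^{-1}A^Ty$ and $\hat z=A\hat x=Py$. They satisfy $\mathbb E\|\hat z-z\|^2=N$.

**Definition 3.** Suppose that each Node $i$ outputs an estimate $\tilde z_i$ of $z_i$. The *error ratio* is

$$J(\tilde z)=\frac1N\sup_x\sum_i\mathbb E\|\tilde z_i-z_i\|^2 .$$

This criterion does not depend on the units of the parameters or of the measurements. The outputs are not required to be of the form $A\tilde x$ for a common $\tilde x$. Parameter estimates are treated in Section 3.3.

**Definition 4.** In a *$t$-step algorithm*, each node exchanges messages with its neighbors $t$ times, so its output is a function of the measurements in $B_i(t)$. Until Section 4, the size of the messages is unrestricted.

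**Notation 5.** For a node set $S$, let $A_S$ and $y_S$ consist of the rows belonging to $S$, and write $A_i=A_{\{i\}}$. Let $P_S$ be the orthogonal projection onto the range of $A_S$. For $i\in S$, put $h_i(S)=\operatorname{tr}[P_S]_{i,i}$.

The next lemma collects standard facts about least squares.

**Lemma 6.**

(a) Let $S_i\ni i$ be node sets. Among all estimators in which each $\tilde z_i$ is a function of $y_{S_i}$, the least error ratio is $N^{-1}\sum_ih_i(S_i)$. It is attained by $\tilde z_i=[P_{S_i}y_{S_i}]_i$.

(b) If $i\in S\subseteq S'$, then $h_i(S')\le h_i(S)$. Also,

$$\sum_{i\in S}h_i(S)=\operatorname{rank}A_S\le d(\mathcal N(S)).\tag{2}$$

(c) Every linear unbiased estimator satisfies $\mathbb E\|\tilde z-\hat z\|^2=(J(\tilde z)-1)N$.

By (a), the following algorithm is optimal for each model, even among algorithms whose nodes know the whole matrix $A$.

---

**Algorithm 1 - local WLS estimation:**

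(1) For $t$ steps, each node forwards to its neighbors all triples $(l,A_l,y_l)$ that it knows.

(2) Node $i$ takes any minimizer $\xi$ of $\sum_{l\in B_i(t)}\|y_l-A_l\xi\|^2$ and outputs $\hat z_i(t)=A_i\xi$.

---

The minimizer need not be unique, but the output is. Parameters on the boundary of the ball are left free, so the estimator is unbiased. We define

$$r(t)=J(\hat z(t))=\frac1N\sum_ih_i(B_i(t)),\qquad \rho(t)=\sup_{\text{models on }G}r(t).\tag{3}$$

By Lemma 6(c), $r(t)-1$ is the mean-square distance to the centralized estimate, relative to the statistical error of that estimate. Our goal is to determine $\rho(t)$.

## 3. Accuracy limits

### 3.1. A min–max theorem

We first consider a general restriction on the available data. A family $\mathcal F$ of node sets is *admissible* if it contains all singletons and is closed under taking subsets. An estimator is *$\mathcal F$-local* if each $\tilde z_i$ is a function of $y_{S_i}$, for some $S_i\in\mathcal F$ containing $i$. The sets $S_i$ may depend on the model, but not on the data.

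**Definition 7.** The *overlap number* $\omega(\mathcal F)$ is the least $w$ for which there are weights $\pi_S\ge0$, $S\in\mathcal F$, such that

$$\sum_{S:\,i\in S}\pi_S\ge1\quad\text{for all }i,\qquad \sum_{S:\,j\in\mathcal N(S)}\pi_S\le w\quad\text{for all }j.\tag{4}$$

Thus every measurement must be covered, while each parameter may be involved in sets of total weight at most $w$.

**Theorem 8.** For every graph $G$ and every admissible family $\mathcal F$,

$$\max_{\text{models on }G}\ \min_{\mathcal F\text{-local }\tilde z}J(\tilde z)=\omega(\mathcal F).$$

The maximum is attained by a model in which $A_S$ has full row rank for every $S\in\mathcal F$.

In the extremal model, no permitted set of measurements contains any redundancy, although the network has $\omega(\mathcal F)$ measurements per parameter.

### 3.2. The number of communication steps

Let $\mathcal D_t$ be the family of sets of diameter at most $t$, and write $\omega(t)=\omega(\mathcal D_t)$. Let $\mathcal R_t$ be the family of subsets of balls of radius $t$.

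**Theorem 9.** For every graph and every $t\ge0$,

$$\omega(2t)\le\omega(\mathcal R_t)\le\rho(t)\le\omega(t).$$

If $G$ is a tree, then $\rho(t)=\omega(t)$.

Hence, if $\tau$ is the least $t$ with $\omega(t)\le1+\varepsilon$, the number of steps needed to guarantee the ratio $1+\varepsilon$ for all models lies between $\tau/2$ and $\tau$. Estimating $\omega$ gives explicit rates.

**Theorem 10.**

(a) On every graph,

$$\rho(t)\le\big(b(\lfloor t/2\rfloor+1)+1\big)^{8/(t+1)}\le(n+1)^{8/(t+1)}.$$

(b) If $G$ excludes a fixed graph as a minor, as planar graphs do, then $\rho(t)\le1+K/t$ for all $t\ge K$. The constant $K$ depends only on the excluded minor.

(c) If the diameter of $G$ exceeds $t$, then $\rho(t)\ge1+1/(t+2)$.

(d) For each $t$ there are arbitrarily large graphs with $\rho(t)\ge n^{1/(4t+6)}$. For each $\varepsilon=1/(3L)$, with $L$ a positive integer, there are arbitrarily large graphs of degree at most three on which $\rho(t)\le1+\varepsilon$ requires $2t+3>(3\varepsilon)^{-1}\log_3(2\varepsilon n)$.

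Parts (a) and (b) need no bound on the degrees, the dimensions or the condition number. Parts (c) and (d) show that their orders cannot be improved.

### 3.3. Parameter estimates

A parameter that local data do not determine cannot be estimated locally. We call a model *$s$-observable* if, for each $i$, some linear function of $y_{B_i(s)}$ is an unbiased estimate of $x_i$. For example, a model is $0$-observable if every node has a direct measurement of its parameters.

For $t\ge s$, let $\hat x_i(t)$ be block $i$ of the minimizer found by Node $i$ in Algorithm 1. This block is unique, and is the best linear unbiased estimate of $x_i$ from $y_{B_i(t)}$. Let $\Sigma_i(t)$ and $\Sigma_i$ be the error covariances of $\hat x_i(t)$ and $\hat x_i$. Define

$$e_s(t)=\frac1N\sum_i\operatorname{tr}\Big[\Sigma_i(s)^{-1}\big(\Sigma_i(s+t)-\Sigma_i\big)\Big].\tag{5}$$

This is the mean-square distance to the centralized estimate after $s+t$ steps, per parameter and in units of the uncertainty at step $s$. With these weights, it is also the least worst-case excess error over centralized WLS of any $(s+t)$-step algorithm (see Appendix A.1).

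**Theorem 11.** Every $s$-observable model satisfies

$$e_s(t)\le b(s)\,(r(t)-1)\le b(s)\,(\omega(t)-1).\tag{6}$$

Moreover, on every graph,

$$\frac{\omega(2t)-1}{\omega(2t)+1}\ \le\sup_{0\text{-observable models}}e_0(t)\ \le\ \omega(t)-1.\tag{7}$$

**Remark 12.** The models that prove the lower bound in (7) have direct measurements of unit variance. The proof remains valid when these are read as a standard Gaussian prior known to all nodes. So the obstruction persists for parameters of unit size, provided the condition number is unrestricted.

### 3.4. Networks on which convergence is uniform

**Definition 13** (Elek, 2007). A family of graphs is *hyperfinite* if for every $\varepsilon>0$ there is a $k$ such that each $n$-node member can be split into components of at most $k$ nodes by deleting at most $\varepsilon n$ nodes.

**Theorem 14.** For a family of connected graphs of degree at most $\Delta$, the following are equivalent. In (b)–(d), convergence is as $t\to\infty$, uniformly over the graphs of the family and over the stated models.

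(a) The family is hyperfinite.

(b) For every $\bar d$, $r(t)\to1$ over the models with $1\le d_i\le\bar d$.

(c) $r(t)\to1$ over the models with $d_i=1$.

(d) $e_0(t)\to0$ over the $0$-observable models with $1\le d_i\le3$.

## 4. A method with fixed-size messages

Algorithm 1 forwards whole neighborhoods. We now show that the rate of Theorem 10(b) can be nearly attained with one real number per link, direction and step.

**Assumption 15.** The graph is known in advance, has degree at most $\Delta$, and excludes a fixed minor. Also, $1\le d_i\le\bar d$ and $p_i\le\bar d$ for all $i$. Initially, Node $i$ knows only its own rows $A_i$ of the model.

Constants in this section depend only on $\Delta$, $\bar d$ and the excluded minor.

The method builds on least-squares dissection with orthogonal transformations (Golub & Plemmons, 1980). Dissection can produce long, thin regions, in which communication is slow. We cut these regions and accept the resulting loss of accuracy, which a dimension count bounds.

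Fix an integer $q\ge2$. We use two operations on a node set $S$, both justified in Appendix B.

- *Bisection* splits $S$, where $|S|\ge2$, into two parts of at most $2|S|/3$ nodes, joined by $O(\sqrt{|S|})$ edges.
- *Carving* splits $S$, where $|S|\le q^2$, into *pieces*. Each piece has a spanning tree of depth at most $q$, whose root is its *leader*. Only $O(|S|\,q^{-1}\log q)$ edges join different pieces.

First bisect the network recursively until every part has at most $q^2$ nodes, and carve each part. This gives the *top pieces*. All edges between different top pieces are *dropped*.

Next, bisect each piece that has more than one node, and carve both parts to obtain its *children*. The edges between the two parts are *kept*. The edges between different children in the same part are dropped. Continue until only single nodes remain. This hierarchy depends only on $G$.

For each dropped edge $\{i,j\}$, move each of the blocks $A_{i,j}$ and $A_{j,i}$ to a new block column of its own. Thus each endpoint treats the other's parameters as private unknowns. Call the resulting matrix $\tilde A$. Dropped edges remain available for communication.

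For a piece $S$, we define the following subspaces of $\mathbb R^M$, where $T$ runs over the children of $S$:

- $V_S$ is spanned by the columns of $\tilde A$, with their entries outside $S$ set to zero;
- $U_S$ is spanned by the columns of $\tilde A$ that vanish outside $S$;
- $W_S=V_S\ominus U_S$ and $Z_S=U_S\ominus\bigoplus_TU_T$.

For a single node, $Z_S=U_S$. Write $\Pi_U$ for the orthogonal projection onto $U$. A vector in $W_S$ is transmitted through its coordinates in a fixed orthonormal basis.

---

**Algorithm 2 - WLS estimation with fixed-size messages:**

**Initialization (once per model):** The leader of each top piece collects the rows $A_i$ of that piece and broadcasts them within it. The nodes then compute common orthonormal bases of the spaces $W_S$ and $Z_S$.

**Main loop (once per measurement vector):**

(1) Each single-node piece $S$ computes $\Pi_{W_S}y$ and $\Pi_{Z_S}y$.

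(2) Going up the hierarchy, the leader of each piece $S$ collects $\Pi_{W_T}y$ from the leaders of its children $T$. It computes $\Pi_{W_S}y$ and $\Pi_{Z_S}y$.

(3) Set $w_S=0$ for each top piece. Going down, the leader of $S$ writes $w_S+\Pi_{Z_S}y=\sum_Tw_T$, with $w_T\in W_T$, and sends each $w_T$ to the leader of $T$.

(4) Node $i$ outputs $\tilde z_i=[w_{\{i\}}+\Pi_{Z_{\{i\}}}y]_i$.

---

**Theorem 16.** Under Assumptions 2 and 15, Algorithm 2 can be run with one real number per link, direction and step. The initialization takes $O(q^2)$ steps, and the main loop takes $O(q\log q)$ steps. The output is linear and unbiased, and

$$J(\tilde z)\le1+O\!\left(\frac{\log^2q}{q}\right).$$

Conversely, for every $t$ there is a path on which no $t$-step algorithm guarantees a ratio below $1+1/(t+2)$ for all models with $d_i=1$ and $p_i\le2$.

Thus the ratio $1+\varepsilon$ costs $O(\varepsilon^{-1}\log^3\varepsilon^{-1})$ steps per measurement vector, which is optimal up to the logarithmic factor.

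## 5. Examples

### 5.1. Grids and trees

Let $t=2q\ge2$. On a rectangular grid, intersect the grid with every ball of radius $q$ in $\mathbb Z^2$. Such a ball has $2q^2+2q+1$ points, and we give each intersection the reciprocal of this number as its weight. Then (4) holds with

$$w=1+\frac{4(q+1)}{2q^2+2q+1}<1+\frac4t.$$

On a tree, choose a root and attach an auxiliary infinite path of ancestors above it. For each real or auxiliary node $c$, give weight $1/q$ to the set of real descendants of $c$ at distances $1,\dots,q$. These sets have diameter at most $t$. Each node lies in $q$ of them, and each $\mathcal N_j$ meets at most $q+2$. Hence (4) holds with $w=1+4/t$.

So, on every tree and every rectangular grid, 40 steps of Algorithm 1 bring the total error within 10% of its centralized value, for every model and every network size.

### 5.2. No guarantee holds node by node

Take a path with scalar parameters $x_0,\dots,x_{t+1}$. Node $0$ measures $x_0$, and each Node $l\ge1$ measures $x_l-x_{l-1}$, all with variance $\sigma^2$. Node $t+1$ also measures $x_{t+1}$ with variance one.

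After $t$ steps, Node $t+1$ has not heard from Node $0$, so its estimate of $x_{t+1}$ has variance one. The centralized variance is at most $(t+2)\sigma^2$, which can be arbitrarily small.

## 6. Conclusion

For the total weighted error of the fitted measurements, the worst-case price of using only local data is the overlap number of the network. This gives convergence rates for distributed WLS that do not involve the condition number, together with matching lower bounds.

Three questions remain open. On graphs with loops, our bounds on the number of steps differ by a factor of two. The fixed-size method needs a known graph and an initialization of order $q^2$ steps. On families that are not hyperfinite, the number of steps cannot be uniformly bounded, but we have not determined how it must grow with the condition number.

## Appendix A. Proofs of Sections 2 and 3

### A.1. Proof of Lemma 6

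We prove (a) for any targets of the form $K_iA_{S_i}x$. The estimate $K_iP_{S_i}y_{S_i}$ has mean-square error $\operatorname{tr}(K_iP_{S_i}K_i^T)$ for every $x$.

Conversely, let $x$ be centered Gaussian with covariance $\sigma^2I$. The conditional covariance of $A_Sx$ given $y_S$ is

$$A_S(A_S^TA_S+\sigma^{-2}I)^{-1}A_S^T,\tag{A.1}$$

which tends to $P_S$ as $\sigma\to\infty$. The conditional mean minimizes the average error, and a supremum over $x$ is at least an average. Hence every estimator has worst-case total error at least $\sum_i\operatorname{tr}(K_iP_{S_i}K_i^T)$. Letting $K_i$ select block $i$ gives (a). The targets $\Sigma_i(s)^{-1/2}x_i$ give the claim following (5).

Conditioning on more data reduces the conditional covariance of $z_i$, so (A.1) gives the monotonicity in (b). Equation (2) holds because $\operatorname{tr}P_S=\operatorname{rank}A_S$, and the nonzero columns of $A_S$ belong to $\mathcal N(S)$.

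For (c), write $\tilde z=Ly$ with $LA=A$. Then $LP=P$ and $\tilde z-\hat z=(L-P)v$. Therefore $\mathbb E\|\tilde z-\hat z\|^2=\operatorname{tr}(LL^T)-N$, while $NJ(\tilde z)=\operatorname{tr}(LL^T)$. ∎

### A.2. Proof of Theorem 8

By linear programming duality,

$$\omega(\mathcal F)=\max\left\{\frac{\sum_ip_i}{\sum_jd_j}:\ p,d\ge0,\ d\ne0,\ \ p(S)\le d(\mathcal N(S))\text{ for all }S\in\mathcal F\right\}.\tag{A.2}$$

Here $p_i$ and $d_j$ are the multipliers of the two groups of constraints in (4). The program has rational data and (A.2) is homogeneous, so the maximum is attained at integers. We use these integers as dimensions. The next lemma is the usual link between matchings and generic rank (Edmonds, 1967).

**Lemma 17.** Let $\mathcal F$ be admissible, and let the integers $p_i,d_j$ satisfy the constraints in (A.2). For almost every matrix $A$ with these dimensions and the pattern (1), $A_S$ has full row rank for every $S\in\mathcal F$. If $p_i\ge d_i$ for all $i$, almost every such $A$ also has full column rank.

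**Proof.** Fix $S\in\mathcal F$. Join each scalar row of a node $i\in S$ to every scalar column of $\mathcal N_i$. Take any set of these rows, and let $S'\subseteq S$ be the set of nodes to which they belong. There are at most $p(S')$ such rows, and they are joined to $d(\mathcal N(S'))\ge p(S')$ columns.

By Hall's theorem, the rows of $A_S$ can be matched to distinct columns. The corresponding minor is a nonzero polynomial in the free entries of $A$, so it vanishes only on a null set. There are finitely many sets $S$. For the last claim, match the columns of each node to rows of the same node. ∎

**Proof of Theorem 8.** Let $\pi$ be optimal in (4). For any model, let $S_i$ minimize $h_i(S)$ over the sets $S\in\mathcal F$ containing $i$. By (2) and (4),

$$\sum_ih_i(S_i)\le\sum_i\sum_{S\ni i}\pi_Sh_i(S)\le\sum_S\pi_S\,d(\mathcal N(S))\le\omega(\mathcal F)N.\tag{A.3}$$

Lemma 6(a) gives the upper bound.

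For the lower bound, take an integer maximizer of (A.2) and a matrix from Lemma 17. Delete linearly dependent columns until it has full column rank. This preserves the range of $A$, and hence that of each $A_S$. We obtain a model with $M/N\ge\omega(\mathcal F)$ and $P_S=I$ for every $S\in\mathcal F$. Then $h_i(S)=p_i$ for all such $S\ni i$. By Lemma 6(a), every $\mathcal F$-local estimator has $J\ge M/N$. ∎

### A.3. Proof of Theorem 9

A set in $\mathcal D_t$ that contains $i$ lies in $B_i(t)$. So Lemma 6(b) and (A.3) give $\rho(t)\le\omega(t)$.

For the lower bound, number the nodes in any order. Put $H_i=\{l\in B_i(t):l\le i\}$, and let $\mathcal H_t$ be the family of all subsets of the sets $H_i$. We claim that

$$\rho(t)\ge\omega(\mathcal H_t).\tag{A.4}$$

Take the extremal model of Theorem 8 for $\mathcal H_t$, and replace each $A_l$ by $\theta^lA_l$, with $0<\theta<1$. Fix a node $i$ and a coordinate vector $u\in\mathbb R^{p_i}$. Since $A_{H_i}$ has full row rank, there is a $\xi$ with $A_i\xi=u$ and $A_l\xi=0$ for $l\in H_i\setminus\{i\}$.

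The vector $(\theta^{l-i}A_l\xi)_{l\in B_i(t)}$ lies in the range of the scaled local matrix. As $\theta\to0$, it tends to the coordinate vector with $u$ in block $i$. The corresponding diagonal entry of the projection onto that range therefore tends to one. Hence $h_i(B_i(t))\to p_i$, and $r(t)\to M/N\ge\omega(\mathcal H_t)$. This proves (A.4).

Enlarging a family cannot increase its overlap number, and $\mathcal H_t\subseteq\mathcal R_t\subseteq\mathcal D_{2t}$. The stated inequalities follow.

If $G$ is a tree, number the nodes by nondecreasing distance from a root $o$. For $j,l\in H_i$, the four-point inequality for tree metrics gives

$$\operatorname{dist}(j,l)+\operatorname{dist}(i,o)\le\max\{\operatorname{dist}(i,j)+\operatorname{dist}(l,o),\ \operatorname{dist}(i,l)+\operatorname{dist}(j,o)\}\le t+\operatorname{dist}(i,o).$$

Thus $\mathcal H_t\subseteq\mathcal D_t$, and (A.4) gives $\rho(t)\ge\omega(t)$. ∎

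### A.4. Proof of Theorem 10

**Lemma 18.** Let $f_c\ge0$ be finitely many functions on the nodes, each supported on a set of diameter at most $t$, with $F=\sum_cf_c>0$. Suppose that

$$\sum_c\max_{i\in\mathcal N_j}f_c(i)\le\gamma F(j)\quad\text{for all }j.\tag{A.5}$$

Then $\omega(t)\le\gamma^2$.

**Proof.** Put $\varphi_c=f_c/F$. For a nonempty set $S$, let $\pi_S$ be the sum over $c$ of the Lebesgue measure of the set of $u>0$ with $\{i:\varphi_c(i)>u\}=S$. Then

$$\sum_{S\ni i}\pi_S=\sum_c\varphi_c(i)=1,\qquad\sum_{S:\,j\in\mathcal N(S)}\pi_S=\sum_c\max_{i\in\mathcal N_j}\varphi_c(i).$$

For $i\in\mathcal N_j$, (A.5) applied at $i$ gives $F(j)\le\gamma F(i)$. Together with (A.5) at $j$, this bounds the last sum by $\gamma^2$. ∎

**Proof of (a).** Let $q=\lfloor t/2\rfloor$, $m=b(q+1)$ and $\beta=(m+1)^{1/(q+1)}$. For each node $c$, put

$$f_c(i)=\max\{\beta^{\,q+1-\operatorname{dist}(c,i)}-1,\,0\}.$$

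This function is supported on $B_c(q)$, and $F(j)\ge f_j(j)=m$. For $i\in\mathcal N_j$ we have $f_c(i)\le\beta f_c(j)+\beta-1$, and $f_c(i)=0$ unless $c\in B_j(q+1)$. So the left side of (A.5) is at most

$$\beta F(j)+(\beta-1)m\le(2\beta-1)F(j)\le\beta^2F(j).$$

Hence $\omega(t)\le\beta^4$. The claim follows because $q+1\ge(t+1)/2$.

**Proof of (b).** We use the sparse covers of Abraham, Gavoille, Malkhi, and Wieder (2010). For each excluded minor there are constants $a$ and $m$ with the following property. For every $q\ge1$, there are node sets $C_c$ of diameter at most $aq$ such that every ball of radius $q$ lies in one of them, and every node lies in at most $m$ of them.

Let $t\ge a$ and $q=\lfloor t/a\rfloor$. Let $\delta_c(i)$ be the distance from $i$ to the complement of $C_c$, taken as infinite if the complement is empty. Put

$$f_c(i)=\min\{q,\max\{\delta_c(i)-1,0\}\}.$$

Then $F\ge q$, and each $f_c$ changes by at most one along an edge. If $f_c(i)>0$ for some $i\in\mathcal N_j$, then $j\in C_c$, which happens for at most $m$ indices $c$. So the left side of (A.5) is at most $F(j)+m$. Hence $\omega(t)\le(1+m/q)^2$, which proves (b).

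**Proof of (c).** Take a shortest path $u_0,\dots,u_{t+1}$, and number its nodes last, in this order. Put $d=1$ on the path, $p=1$ on $u_0,\dots,u_t$, and $p=2$ on $u_{t+1}$. Set all other values to zero.

Let $S\in\mathcal H_t$, and let $S'$ be its intersection with the path. If $u_{t+1}\notin S$, then $p(S)=|S'|\le d(\mathcal N(S))$. Otherwise $S\subseteq H_{u_{t+1}}$, so $u_0\notin S$. Then some path node outside $S'$ is adjacent to $S'$, and $p(S)=|S'|+1\le d(\mathcal N(S))$. By (A.2) and (A.4), $\rho(t)\ge(t+3)/(t+2)$.

**Proof of (d).** Suppose that $G$ has $E$ edges and no cycle shorter than $2t+3$. For $S\in\mathcal R_t$, the edges meeting $S$ form a forest on $\mathcal N(S)$, so there are at most $|\mathcal N(S)|$ of them. Hence $p_i=\deg(i)/2$ and $d_j=1$ are feasible in (A.2) for $\mathcal R_t$, and

$$\rho(t)\ge E/n.$$

For all $k,g\ge3$ there is a connected $k$-regular graph with at most $k^g$ nodes and no cycle shorter than $g$ (Erdős & Sachs, 1963). Taking $g=2t+3$ and any $k\ge4$ gives $\rho(t)\ge k/2\ge\sqrt k\ge n^{1/(4t+6)}$.

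For the second claim, take $k=3$ and any $g$, and replace every edge by a path of length $L$. Then $E/n=3L/(3L-1)>1+\varepsilon$ and $2\varepsilon n\le3^g$. All cycles have length at least $gL$. So $\rho(t)\le1+\varepsilon$ requires $2t+3>gL\ge(3\varepsilon)^{-1}\log_3(2\varepsilon n)$. ∎

### A.5. Proof of Theorem 11

If $Ly$ is an unbiased estimate of $x_i$, then $\hat x_i=LPy$. Hence

$$\operatorname{Cov}(Ly-\hat x_i)=L(I-P)L^T=\operatorname{Cov}(Ly)-\Sigma_i.\tag{A.6}$$

Write $B=B_i(s)$ and $\hat x_i(s)=K_iy_B$. Then $K_iA_Bx=x_i$ for all $x$, so $\hat x_i=K_i\hat z_B$. Also $K_iK_i^T=\Sigma_i(s)$, so $\Sigma_i(s)^{-1/2}K_i$ has orthonormal rows.

The estimate $K_i(\hat z_l(t))_{l\in B}$ of $x_i$ is linear and unbiased, and it uses only $B_i(s+t)$. Its covariance is therefore at least $\Sigma_i(s+t)$. By (A.6),

$$\operatorname{tr}\big[\Sigma_i(s)^{-1}(\Sigma_i(s+t)-\Sigma_i)\big]\le\sum_{l\in B_i(s)}\mathbb E\|\hat z_l(t)-\hat z_l\|^2.$$

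Summing over $i$ counts each $l$ at most $b(s)$ times. Lemma 6(c) and Theorem 9 now give (6), and hence the upper bound in (7). The lower bound follows from Theorem 8, applied to $\mathcal D_{2t}$, and the next lemma.

**Lemma 19.** Suppose that, in some model, every $A_{B_i(t)}$ has full row rank. Then there are $0$-observable models on the same graph, with parameter dimensions $d_i+p_i$, over which $\sup e_0(t)\ge(M-N)/(M+N)$.

**Proof.** Give Node $i$ the parameters $\xi_i\in\mathbb R^{d_i}$ and $w_i\in\mathbb R^{p_i}$. Let it measure

$$\xi_i,\qquad w_i,\qquad\lambda(w_i+\lambda A_i\xi),$$

with independent standard Gaussian noises. Then $\Sigma_i(0)\le I$. Since $\Sigma_i(t)-\Sigma_i\ge0$, the quantity $(M+N)e_0(t)$ is at least the total local error variance of the $w_i$ minus their total centralized error variance.

For a unit vector $u\in\mathbb R^{p_i}$, choose $\xi^0$ with $A_i\xi^0=u$ and $A_l\xi^0=0$ for the other $l\in B_i(t)$. Consider the parameter value $w_i=u$, $w_l=0$ for $l\ne i$, and $\xi=-\xi^0/\lambda$. It contributes nothing to the third measurement of any node in $B_i(t)$. Its contribution to all direct measurements in the network has squared norm $1+\|\xi^0\|^2/\lambda^2$.

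By the Cauchy–Schwarz inequality, a linear unbiased estimate of $u^Tw_i$ from these measurements has variance at least $(1+\|\xi^0\|^2/\lambda^2)^{-1}$. So the total local variance is at least $M-o(1)$ as $\lambda\to\infty$. This holds even when every node is given all the direct measurements, which justifies Remark 12.

Centrally, let $u\in\mathbb R^M$ be a unit vector orthogonal to the range of $A$. The third measurements estimate $u^Tw$ with variance $\lambda^{-2}$. In the remaining $N$ directions, the direct measurements give variance at most one. So the total centralized variance is at most $N+M\lambda^{-2}$. Letting $\lambda\to\inf$ completes the proof, where the limit is $\lambda\to\infty$. ∎

### A.6. Proof of Theorem 14

Assume (a), and take $\varepsilon$ and $k$ as in Definition 13. Partition the nodes into the remaining components and the deleted singletons. Each part has diameter less than $k$, and at most $\Delta\varepsilon n$ edges join different parts. For $t\ge k$, Lemma 6(b) gives

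$$Nr(t)\le\sum_{\text{parts }S}d(\mathcal N(S))\le N+2\bar d\Delta\varepsilon n.$$

Since $n\le N$, (b) follows. Clearly (b) implies (c), and it implies (d) by (6).

Now suppose that (a) fails for some $\varepsilon>0$. Fix $t$, and let $k=(\Delta+1)^t\ge b(t)$. Choose an $n$-node member $G$ that cannot be split as in Definition 13 for this $\varepsilon$ and $k$.

For an induced subgraph $H$ and $S\subseteq H$, let $\partial S$ be the set of nodes of $H\setminus S$ adjacent to $S$. Start with $H=G$. While there is a nonempty $S\subseteq H$ with $|S|\le k$ and $|\partial S|<\varepsilon|S|/2$, remove $S\cup\partial S$ from $H$.

The removed boundaries contain at most $\varepsilon n/2$ nodes in total. Deleting them, together with the final $H$, leaves components of at most $k$ nodes. Hence the final $H$ has more than $\varepsilon n/2$ nodes. It satisfies

$$|\partial S|\ge\varepsilon|S|/2\quad\text{for all }S\subseteq H\text{ with }|S|\le k.\tag{A.7}$$

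Let $q=\lceil2/\varepsilon\rceil$. Let $X\subseteq H$ be a maximal set whose pairwise distances within $H$ exceed $4q$. Then $|X|\ge cn$, where $c=\frac\varepsilon2(\Delta+1)^{-4q}$ does not depend on $t$. We claim that

$$|S\cap X|\le|\partial S|\quad\text{for all }S\subseteq H\text{ with }|S|\le k.\tag{A.8}$$

Call two nodes of $S$ linked if their distance in $H$ is at most two. Different connected classes of this relation have disjoint neighborhoods in $H$, so it suffices to treat one nonempty class $S$.

If $|S\cap X|\le1$, then (A.8) follows from (A.7), since $|\partial S|$ is a positive integer. Otherwise, each node of $S\cap X$ starts a chain of distinct linked nodes in $S$ that ends at distance more than $4q$. So its ball of radius $2q$ in $H$ contains at least $q$ nodes of $S$. These balls are disjoint, whence $|S|\ge q|S\cap X|$. Now (A.7) gives (A.8).

Set $d_j=1$ for all $j$, $p_i=2$ on $X$, and $p_i=1$ elsewhere. For $S\in\mathcal R_t$, (A.8) gives

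$$p(S)\le|S\setminus H|+|S\cap H|+|\partial(S\cap H)|\le|\mathcal N(S)|.$$

Lemma 17 yields a model with scalar parameters in which every $A_{B_i(t)}$ has full row rank. It has $r(t)=(n+|X|)/n\ge1+c$, so (c) fails. Lemma 19 yields $0$-observable models with dimensions two or three and $\sup e_0(t)\ge c/3$, so (d) fails. ∎

## Appendix B. Proofs of Section 4

**The two operations.** Alon, Seymour, and Thomas (1990) proved that the nodes of a $k$-node graph excluding a fixed minor can be split into a separator of size $O(\sqrt k)$ and two mutually non-adjacent sets of at most $2k/3$ nodes. For $k\ge2$, the separator can be distributed between the two sets so that both still have at most $2k/3$ nodes. Since the degrees are bounded, this is a bisection.

For carving, put $\gamma=q^{2/(q+1)}$ and grow balls $B(0),B(1),\dots$ around a node in the subgraph induced by $S$. As $|S|\le q^2$, some $l\le q$ satisfies $|B(l+1)|\le\gamma|B(l)|$. Remove $B(l)$ as a piece, and repeat on the rest. Each removal cuts at most $\Delta(\gamma-1)|B(l)|$ edges, and $\gamma-1=O(q^{-1}\log q)$.

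**Proof of Theorem 16.** *Accuracy.* In the initial bisections, charge $O(|S|^{-1/2})$ cut edges to each node of a bisected set $S$. The bisected sets containing a given node have more than $q^2$ nodes, and their sizes decrease geometrically. So these bisections drop $O(n/q)$ edges.

The hierarchy has $O(\log q)$ levels, and carving drops $O(nq^{-1}\log q)$ edges at each. Each dropped edge adds at most $2\bar d$ columns to $\tilde A$, and $n\le N$. Therefore

$$\operatorname{rank}\tilde A\le\big(1+O(q^{-1}\log^2q)\big)N.$$

Every column of $A$ is a sum of columns of $\tilde A$. Hence the orthogonal projection of $y$ onto the range of $\tilde A$ is an unbiased estimate of $z$, with mean-square error $\operatorname{rank}\tilde A$. It remains to show that Algorithm 2 computes this projection in the stated time.

*Correctness.* For a piece $S$ with children $T$,

$$\bigoplus_TU_T\subseteq U_S\subseteq V_S\subseteq\bigoplus_TV_T.$$

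Taking orthogonal complements of $\bigoplus_TU_T$ gives

$$Z_S\oplus W_S\subseteq\bigoplus_TW_T.\tag{B.1}$$

So the vectors $\Pi_{W_T}y$ determine $\Pi_{W_S}y$ and $\Pi_{Z_S}y$, as step (2) requires. By (B.1), the decomposition in step (3) also exists. Its terms are the restrictions to the children.

No kept edge joins different top pieces, so every column of $\tilde A$ is supported in one top piece. Thus the range of $\tilde A$ is the orthogonal sum of the $U_S$ over the top pieces, which is the orthogonal sum of the $Z_S$ over all pieces. By induction, $w_S$ is the restriction to $S$ of the sum of the vectors $\Pi_{Z_{S'}}y$ over the proper ancestors $S'$ of $S$. Hence step (4) outputs block $i$ of the required projection.

*Communication.* Let $k(S)$ be the number of kept edges leaving a piece $S$. Each of them arises from the bisection of a proper ancestor of $S$. The ancestors have geometrically decreasing sizes, starting from at most $q^2$. Hence $k(S)=O(q)$, and

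$$\sum_Tk(T)\le k(S)+O(\sqrt{|S|})=O(q).$$

A column of $\tilde A$ with nonzero entries both inside and outside $T$ belongs to an endpoint of a kept edge leaving $T$. Therefore $\dim W_T\le2\bar d\,k(T)$. So the leader of $S$ collects $O(q)$ numbers in step (2), and distributes $O(q)$ numbers in step (3).

By pipelining, $m$ numbers can be collected at, or distributed from, the root of a tree of depth $q$ in $O(m+q)$ steps, with one number per link and step. Pieces at the same level are disjoint and work in parallel. Each level thus takes $O(q)$ steps, and the main loop takes $O(q\log q)$.

The rows of a top piece have $O(q^2)$ nonzero entries, so they can be collected and broadcast in $O(q^2)$ steps. Together with $G$, they determine all the subspaces used within that piece.

*Lower bound.* Apply the construction in the proof of Theorem 10(c) to a path with $t+2$ nodes. It has $d_i=1$ and $1\le p_i\le2$, so Lemma 17 gives full column rank without deleting columns. The scaling in Appendix A.3 then gives $r(t)\to1+1/(t+2)$. Placing independent copies on consecutive segments gives the same ratio on arbitrarily long paths. ∎
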